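\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PR}{\mathcal{P}_R}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title{Tensor Projected Gradient as a Contraction:\\ A Short Proof with a Universal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor projected gradient fits a regression model of low Tucker rank. The main
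theorem of Yu and Liu (2016) states that, for isometry constants below $1/3$, it
reaches the noise level at a universal geometric rate. We give a short proof
that never uses the loss function: up to noise, the gradient step at least
halves the error, and the projection enlarges it by at most $\sqrt3$. The
hypothesis, the step size and the iteration count are those of the original
statement. One change is forced. The printed error bound is false, as a
$2\times2$ example shows, and we prove it with an additional absolute factor.
For Gaussian noise and a large sample, we recover the printed bound itself with
high probability.
\end{abstract}

\section{Introduction}

Regression on multiway data leads to a tensor of coefficients, which is commonly
assumed to have low Tucker rank. \citet{yu2016} fit such a model by Tensor
Projected Gradient (TPG), which alternates a gradient step with a projection
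onto the tensors of rank at most $R$. Their main result (Theorem~5.3) concerns
data $\Y=\langle\X,\W^\star\rangle+\E$, an isometry constant $\delta_{2R}<1/3$
and the step size $1/(1+\delta_R)$. It asserts that, for a universal $\alpha<1$,
TPG finds a tensor $\W$ with
\begin{equation}\label{eq:claim}
\|\W-\W^\star\|_F^2\le\frac{c\,\|\E\|_F^2}{1-\delta_{2R}}
\quad\text{within}\quad
K(\alpha)=\left\lceil\frac{1}{\log(1/\alpha)}
\log\frac{\|\Y\|_F^2}{\|\E\|_F^2}\right\rceil
\quad\text{iterations},
\end{equation}
where $c=1$.

The existing proof follows the loss. It builds a quadratic upper bound, converts
repeatedly between parameter error and prediction error, and introduces a
threshold to separate the loss from the noise. It also stops short of
\eqref{eq:claim} in two ways. Its $\alpha$ exceeds
$2\delta_{2R}/(1-\delta_{2R})$, which tends to $1$ as $\delta_{2R}\to1/3$. And
the value $c=1$ is false (Proposition~\ref{prop:false}).

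In this paper, we follow the distance to $\W^\star$ instead. Two facts suffice.
First, in this regression model the isometry property for rank-one tensors
already implies it for all tensors, so the gradient step is a contraction of the
whole space, with ratio below $1/2$. Second, the projection enlarges the
distance to $\W^\star$ by a factor of at most $\sqrt3$. The factor $2$ given by
the triangle inequality would already match the rate of the existing proof. The
improvement to $\sqrt3$, which comes from one scalar inequality, makes the rate
universal.

We obtain \eqref{eq:claim} with $\alpha=3/4$ and $c=196$ on the whole range
$\delta_{2R}<1/3$. The complete proof is Section~\ref{sec:proof}, and it relies
on no earlier result. The later sections are supplements. They show when $c=1$
fails and when it holds, and they treat other linear models. Throughout, the
projection is the nearest-point map by which Yu and Liu define this step and
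which their analysis uses. Section~\ref{sec:disc} discusses inexact projections.

\section{Preliminary}\label{sec:prelim}

Calligraphic letters denote real three-mode tensors, and $\|\cdot\|$ denotes the
Frobenius norm.

\textbf{Tucker Rank.}
A tensor has rank at most $R\ge1$ if each of its three unfoldings has matrix
rank at most $R$. We then call it \emph{feasible}. The feasible set is closed,
and a difference of two feasible tensors has rank at most $2R$.

\textbf{Mode Products.}
Multiplying a tensor by a matrix along one mode does not raise its rank. If the
matrix is orthogonal, ranks and distances are preserved.

\textbf{Corner Block.}
Let $B$ be the set of positions whose three indices are all at most $R$. Every
tensor supported on $B$ is feasible. Conversely, any given feasible tensor is
supported on $B$ after an orthogonal change of basis in each mode: begin each
basis with a basis of the column space of the unfolding.

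\section{Related Work}

The proof of \citet{yu2016} adapts the matrix argument of \citet{jain2010},
which builds on \citet{garg2009}. This is the simplest earlier argument we know
under the hypothesis $\delta_{2R}<1/3$. Its rate and its noise constant both
degenerate at $1/3$.

Bounding the distance to the solution directly is a standard approach to
iterative hard thresholding \citep{blumensath2009,foucart2012}, and we borrow
it. \citet{oymak2018} carry it out for arbitrary closed sets, paying a factor
$2$ for the projection. \citet{traonmilin2024} express the rate as an isometry
constant times a restricted Lipschitz constant of the projection. For sparse
vectors, \citet{shen2018} lower the factor $2$ to the sharp value
$(1+\sqrt5)/2$; see also \citet{zhao2020}. That is the closest precedent for our
Lemma~\ref{lem:proj}. Its proof compares retained and discarded entries by size,
and the Tucker projection has no such explicit description. We have not found
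Lemma~\ref{lem:proj}, or the use of the elementary Lemma~\ref{lem:iso} for this
theorem, in the literature.

For tensors, \citet{rauhut2017} analyze inexact projections under an isometry
condition at rank $3R$ and an additional assumption on the iterates.
\citet{chen2019} allow inexact projections by running the method at an enlarged
rank.

\section{Model and Algorithm}

\subsection{Tensor Regression}

Let $\X\in\R^{T\times D_1\times D_3}$ be the predictor and
$\Y\in\R^{T\times D_2\times D_3}$ the response. As in \citet{yu2016}, the
predictor acts on $\W\in\R^{D_1\times D_2\times D_3}$ slice by slice. We write
$A\W$ for $\langle\X,\W\rangle$, so that
\begin{equation}\label{eq:model}
(A\W)_{:,:,m}=\X_{:,:,m}\,\W_{:,:,m},\qquad m=1,\dots,D_3 .
\end{equation}
The task is to minimize $\loss(\W)=\|\Y-A\W\|^2$ over feasible $\W$. We assume
only that $\W^\star$ is feasible and that $\Y=A\W^\star+\E$. Thus $\W^\star$ may
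be the generating tensor with noise $\E$, or a minimizer of $\loss$ with
residual $\E$.

\subsection{Tensor Projected Gradient}

Let $\PR(\Z)$ be any feasible tensor nearest to $\Z$, and let $A^*$ be the
adjoint of $A$. TPG starts from $\W^0=0$ and repeats
\begin{equation}\label{eq:tpg}
\Z^{k}=\W^k+\eta A^*(\Y-A\W^k),\qquad \W^{k+1}=\PR(\Z^{k}).
\end{equation}
If the data are sketched beforehand, $\X$, $\Y$ and $\E$ denote the sketched
tensors. Whenever $K(\alpha)$ appears we take $\E\ne0$, and we read it as $0$ if
$\|\Y\|\le\|\E\|$. Thus $k\ge K(\alpha)$ implies $\alpha^k\|\Y\|^2\le\|\E\|^2$.

\section{Theoretical Analysis}

\subsection{Convergence}\label{sec:proof}

\begin{definition}[Restricted Isometry Property]
Let $\delta_r$ be the least number for which every $\W$ of rank at most $r$
satisfies
\begin{equation}\label{eq:rip}
(1-\delta_r)\|\W\|^2\le\|A\W\|^2\le(1+\delta_r)\|\W\|^2 .
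\end{equation}
\end{definition}

The first lemma controls the gradient step, and the second controls the
projection.

\begin{lemma}[Full Isometry]\label{lem:iso}
In the model \eqref{eq:model}, every tensor satisfies \eqref{eq:rip} with the
constant $\delta:=\delta_1$. In particular, $\delta_R=\delta_{2R}=\delta$.
\end{lemma}

\begin{proof}
Split $\W$ into its columns $\W_{:,j,m}$, each padded with zeros. These pieces
have rank at most one. They have disjoint supports, and so do their images under
$A$. Add up \eqref{eq:rip} over the pieces.
\end{proof}

\begin{lemma}[Projection Stability]\label{lem:proj}
For every $\Z$ and every feasible $\W$,
\[
\|\PR(\Z)-\W\|\le\sqrt3\,\|\Z-\W\| .
\]
\end{lemma}

\begin{proof}
Choose orthonormal bases in which $\V=\PR(\Z)$ is supported on $B$. All tensors
supported on $B$ are feasible, so $\V$ agrees with $\Z$ on $B$. In each mode,
multiply the slices of $\W$ with index above $R$ by $4/5$. The result $\W'$ is
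feasible, so $\|\Z-\W'\|\ge\|\Z-\V\|$. It is therefore enough to prove the
following inequality between corresponding entries, and to sum it:
\[
(v-w)^2+2\left[(z-w')^2-(z-v)^2\right]\le3(z-w)^2 .
\]
On $B$ we have $v=z$ and $w'=w$, and equality holds. Off $B$ we have $v=0$ and
$w'=\sigma w$ with $(4/5)^3\le\sigma\le4/5$. The right side minus the left side
is then
\[
3z^2-2(3-2\sigma)zw+2(1-\sigma^2)w^2 .
\]
This form is nonnegative, because $|\sigma-\frac35|\le\frac15$ gives
$(3-2\sigma)^2-6(1-\sigma^2)=10(\sigma-\frac35)^2-\frac35<0$.
\end{proof}

\begin{theorem}[Main]\label{thm:main}
In the model \eqref{eq:model}, let $\delta_{2R}<1/3$ and $\eta=1/(1+\delta_R)$.
Put
\[
\rho=\frac{2\sqrt3\,\delta}{1+\delta}<\frac{\sqrt3}{2},
\qquad C=\frac{\sqrt3}{1-\rho}<13 .
\]
Then the iterates of TPG are feasible, and for all $k\ge0$,
\begin{equation}\label{eq:main}
\|\W^k-\W^\star\|\le\frac{\rho^k\|\Y\|}{\sqrt{1-\delta}}+C\|\E\| .
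\end{equation}
In particular, $\|\W^k-\W^\star\|^2\le196\,\|\E\|^2/(1-\delta_{2R})$ for all
$k\ge K(3/4)$.
\end{theorem}

\begin{proof}
By \eqref{eq:tpg},
\[
\Z^k-\W^\star=(I-\eta A^*A)(\W^k-\W^\star)+\eta A^*\E .
\]
By Lemma~\ref{lem:iso}, the symmetric operator $I-\eta A^*A$ has its eigenvalues
in $[0,2\delta/(1+\delta)]$, and $\eta A^*$ has operator norm at most $1$.
Writing $r_k=\|\W^k-\W^\star\|$, Lemma~\ref{lem:proj} gives
$r_{k+1}\le\rho r_k+\sqrt3\,\|\E\|$, that is,
\begin{equation}\label{eq:rec}
r_{k+1}-C\|\E\|\le\rho\,\bigl(r_k-C\|\E\|\bigr).
\end{equation}
Since $r_0\le\|\Y-\E\|/\sqrt{1-\delta}\le\|\Y\|/\sqrt{1-\delta}+C\|\E\|$, this
proves \eqref{eq:main}. For $k\ge K(3/4)$ we have $\rho^k\|\Y\|\le\|\E\|$, and
so $r_k\le14\,\|\E\|/\sqrt{1-\delta}$.
\end{proof}

\subsection{The Error Constant}

We have not optimized the factor $196$, but it cannot be replaced by $1$, under
either meaning of $\W^\star$.

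\begin{proposition}[Counterexample]\label{prop:false}
There is an instance with $\delta_{2R}=1/4$ in which $\W^\star$ is both the
generating tensor and the unique feasible minimizer of $\loss$, and no iterate
satisfies the error bound in \eqref{eq:claim} with $c=1$.
\end{proposition}

\begin{proof}
Take $T=D_1=D_3=2$ and $D_2=R=1$. Model and response tensors are then $2\times2$
matrices whose columns are the slices, and $\PR$ is the rank-one truncated SVD.
Let the two slices of $\X$ be $\sqrt{3/4}\,I$ and $\sqrt{5/4}\,I$. Then
$\delta=1/4$ and $\eta A^*A\W=\W\diag(3/5,1)$. Set
\[
\W^\star=\diag(3,0),\qquad \E=A\diag(0,2),\qquad
\Y=\diag\bigl(\sqrt{27/4},\sqrt5\bigr).
\]
The map $A$ is a bijection that preserves rank, and $A\W^\star$ is the unique
best rank-one approximation of $\Y$. Hence $\W^\star$ is the unique minimizer.
The gradient step sends both $0$ and $\diag(0,2)$ to $\diag(9/5,2)$, so
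$\W^k=\diag(0,2)$ for all $k\ge1$. The squared error is $9$ at $k=0$ and $13$
afterwards, whereas $\|\E\|^2/(1-\delta)=20/3$.
\end{proof}

In the original proof, the decrease of the loss is derived only above a multiple
of $\|\E\|^2$ but is applied down to $\|\E\|^2$, and a factor larger than one is
dropped in the last line. This is where $c=1$ enters.

The noise in the example lies in the range of $A$. Gaussian noise, which the
model of \citet{yu2016} posits, is nearly orthogonal to that range when the
sample is large. In that case their statement holds as printed.

\begin{corollary}[Gaussian Noise]\label{cor:gauss}
In the setting of Theorem~\ref{thm:main}, let $\Pi$ be the orthogonal projection
onto the range of $A$. If $\|\Pi\E\|\le\|\E\|/28$, then \eqref{eq:claim} holds
with $c=1$ and $\alpha=\sqrt3/2$. For fixed $\X$, i.i.d.\ centered Gaussian
noise and $T\ge1000D_1$, this condition holds with probability at least
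$1-e^{-D_1D_2D_3/64}$.
\end{corollary}

\begin{proof}
Since $A^*\Y=A^*\Pi\Y$, the bound \eqref{eq:main} also holds with $\Pi\Y$ and
$\Pi\E$ in place of $\Y$ and $\E$. Let $k\ge K(\alpha)$ and $t=\alpha^k$, so
that $\rho^k\le t\le1$ and $t\|\Y\|^2\le\|\E\|^2$. As $(I-\Pi)\Y=(I-\Pi)\E$,
\[
t^2\|\Pi\Y\|^2=t^2\bigl(\|\Y\|^2-\|\E\|^2+\|\Pi\E\|^2\bigr)
\le(t-t^2)\|\E\|^2+\|\Pi\E\|^2\le\tfrac14\|\E\|^2+\|\Pi\E\|^2 .
\]
Hence $\sqrt{1-\delta}\;r_k\le\frac12\|\E\|+14\|\Pi\E\|\le\|\E\|$.

For the probability we use Lemma~2.2 of \citet{dasgupta2003}. It states that,
for $\beta>1$ and $n<d$, the projection of a uniform unit vector in $\R^d$ onto
a fixed $n$-dimensional subspace has squared length at least $\beta n/d$ with
probability at most $\exp(\frac n2(1-\beta+\log\beta))$. Apply it to $\E/\|\E\|$
with $n=D_1D_2D_3$, $d=TD_2D_3$ and $\beta=1000/28^2$. Then $\beta n/d\le28^{-2}$
and $1-\beta+\log\beta<-1/32$.
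\end{proof}

\section{Application to Other Regression Models}\label{sec:general}

In multi-linear multi-task learning, each column of $\W$ has its own design
matrix. The proof of Lemma~\ref{lem:iso} is unchanged there, and so is
Theorem~\ref{thm:main}. For a model that mixes the columns, for instance by
summing over the slices, Lemma~\ref{lem:iso} can fail. A universal rate still
holds for the step size $1/(1+\delta_{2R})$, which is the one that the
computation of \citet{yu2016} requires. We take the inequality of
\citet{jain2010} and test it on the rescaled tensor of Lemma~\ref{lem:proj}.

\begin{theorem}[General Linear Models]\label{thm:general}
Let $A$ be any linear map into a Euclidean space with
$\delta:=\delta_{2R}\le1/3$, and let $\eta=1/(1+\delta)$. Then \eqref{eq:main}
holds with $\rho=\sqrt{18/19}$ and $C=92$. Hence \eqref{eq:claim} holds with
$\alpha=18/19$ and $c=93^2$.
\end{theorem}

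\begin{proof}
Put $q(\HH)=\|\HH\|^2-\eta\|A\HH\|^2$. If $\HH$ has rank at most $2R$, then
$0\le q(\HH)\le2\delta\eta\|\HH\|^2\le(1-\delta)\eta\|\HH\|^2$. Expanding the
squares shows that $\|\W-\Z^k\|^2$ and $\eta\loss(\W)+q(\W-\W^k)$ differ by a
term independent of $\W$. Therefore every feasible $\W$ satisfies
\[
\loss(\W^{k+1})\le\loss(\W)+(1-\delta)\|\W-\W^k\|^2 .
\]
By \eqref{eq:rip} and $1+\delta\le2(1-\delta)$,
\[
\sqrt{\loss(\W^{k+1})}\ge\sqrt{1-\delta}\;r_{k+1}-\|\E\|,\qquad
\sqrt{\loss(\W)}\le\sqrt{2(1-\delta)}\,\|\W-\W^\star\|+\|\E\| .
\]
The triangle inequality in $\R^2$ and $2/\sqrt{1-\delta}\le\sqrt6$ now give
\[
r_{k+1}\le\sqrt{\Phi(\W)}+\sqrt6\,\|\E\|,
\qquad \Phi(\W)=2\|\W-\W^\star\|^2+\|\W-\W^k\|^2 .
\]

Choose orthonormal bases in which $\W^k$ is supported on $B$. Let $a$ and $b$ be
the squared norms of $\W^k-\W^\star$ on and off $B$, so that $r_k^2=a+b$. We try
two feasible tensors. The first equals $(2\W^\star+\W^k)/3$ on $B$ and vanishes
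elsewhere, and has $\Phi=\frac23a+2b$. The second is $\W^\star$ rescaled as in
the proof of Lemma~\ref{lem:proj}. It has $\Phi\le a+\frac34b$, because
$2(1-\sigma)^2+\sigma^2\le\frac34$ for $\frac12\le\sigma\le\frac45$. Averaging
with weights $\frac3{19}$ and $\frac{16}{19}$ shows that one of the two has
$\Phi\le\frac{18}{19}(a+b)$.

Thus $r_{k+1}\le\rho r_k+\sqrt6\,\|\E\|$. Since $\sqrt6/(1-\rho)<92$, the
recursion \eqref{eq:rec} holds, and the proof ends as in
Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion}\label{sec:disc}

(1) Computing $\PR$ is NP-hard in general, already for $R=1$
\citep{hillar2013}. Yu and Liu approximate it by a power iteration. Their
Lemma~5.2 identifies the output with $\PR$, although the argument given concerns
only local optimality. We make no such claim about that routine. Our proof does
extend to any routine that returns a feasible $\V$ with
$\|\Z-\V\|\le\gamma\|\Z-\PR(\Z)\|$, where $\gamma\ge1$. The triangle inequality
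then replaces $\sqrt3$ by $1+\gamma$ in Lemma~\ref{lem:proj}. So for
$\delta<1/(1+2\gamma)$, the bound \eqref{eq:main} holds with
$\rho=2(1+\gamma)\delta/(1+\delta)$ and $C=(1+\gamma)/(1-\rho)$. The truncated
higher-order SVD satisfies this condition with $\gamma=\sqrt3$
\citep{delathauwer2000,rauhut2017}, which covers $\delta\le0.22$. The same is
true of any refinement of it that does not increase the approximation error.

(2) Taking $\gamma=1$ above dispenses with Lemma~\ref{lem:proj}. What remains is
Lemma~\ref{lem:iso} and the triangle inequality, both of which hold for any
number of modes. They give $\rho=4\delta/(1+\delta)$, which is below $1$ exactly
when $\delta<1/3$. This is never slower than the rate of the earlier proof, since
\[
\frac{2\delta}{1-\delta}-\Bigl(\frac{4\delta}{1+\delta}\Bigr)^2
=\frac{2\delta(1-3\delta)^2}{(1-\delta)(1+\delta)^2}\ge0 .
\]

\section{Conclusion}

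In the slice-wise regression model, the restricted isometry property holds
without any restriction on rank. The convergence of TPG then comes down to
multiplying two factors, $1/2$ for the gradient step and $\sqrt3$ for the
projection. This proves the theorem of Yu and Liu with a universal rate, once
its error bound is corrected by an absolute factor. We leave the best value of
that factor open.

\begin{thebibliography}{15}
\small

\bibitem[Blumensath and Davies(2009)]{blumensath2009}
Blumensath, T. and Davies, M.~E.
Iterative hard thresholding for compressed sensing.
\emph{Applied and Computational Harmonic Analysis}, 27(3):265--274, 2009.

\bibitem[Chen et~al.(2019)]{chen2019}
Chen, H., Raskutti, G., and Yuan, M.
Non-convex projected gradient descent for generalized low-rank tensor regression.
\emph{Journal of Machine Learning Research}, 20(5):1--37, 2019.

\bibitem[Dasgupta and Gupta(2003)]{dasgupta2003}
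Dasgupta, S. and Gupta, A.
An elementary proof of a theorem of Johnson and Lindenstrauss.
\emph{Random Structures \& Algorithms}, 22(1):60--65, 2003.

\bibitem[De~Lathauwer et~al.(2000)]{delathauwer2000}
De~Lathauwer, L., De~Moor, B., and Vandewalle, J.
A multilinear singular value decomposition.
\emph{SIAM Journal on Matrix Analysis and Applications}, 21(4):1253--1278, 2000.

\bibitem[Foucart(2012)]{foucart2012}
Foucart, S.
Sparse recovery algorithms: sufficient conditions in terms of restricted
isometry constants.
In \emph{Approximation Theory XIII: San Antonio 2010}. Springer, 2012.

\bibitem[Garg and Khandekar(2009)]{garg2009}
Garg, R. and Khandekar, R.
Gradient descent with sparsification: an iterative algorithm for sparse recovery
with restricted isometry property.
In \emph{ICML}, pp.~337--344, 2009.

\bibitem[Hillar and Lim(2013)]{hillar2013}
Hillar, C.~J. and Lim, L.-H.
Most tensor problems are NP-hard.
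\emph{Journal of the ACM}, 60(6), Article 45, 2013.

\bibitem[Jain et~al.(2010)]{jain2010}
Jain, P., Meka, R., and Dhillon, I.~S.
Guaranteed rank minimization via singular value projection.
In \emph{NIPS}, pp.~937--945, 2010. arXiv:0909.5457.

\bibitem[Oymak et~al.(2018)]{oymak2018}
Oymak, S., Recht, B., and Soltanolkotabi, M.
Sharp time--data tradeoffs for linear inverse problems.
\emph{IEEE Transactions on Information Theory}, 64(6), 2018. arXiv:1507.04793.

\bibitem[Rauhut et~al.(2017)]{rauhut2017}
Rauhut, H., Schneider, R., and Stojanac, \v{Z}.
Low rank tensor recovery via iterative hard thresholding.
\emph{Linear Algebra and its Applications}, 523:220--262, 2017. arXiv:1602.05217.

\bibitem[Shen and Li(2018)]{shen2018}
Shen, J. and Li, P.
A tight bound of hard thresholding.
\emph{Journal of Machine Learning Research}, 18, 2018. arXiv:1605.01656.

\bibitem[Traonmilin et~al.(2024)]{traonmilin2024}
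Traonmilin, Y., Aujol, J.-F., and Guennec, A.
Towards optimal algorithms for the recovery of low-dimensional models with
linear rates. arXiv:2410.06607, 2024.

\bibitem[Yu and Liu(2016)]{yu2016}
Yu, R. and Liu, Y.
Learning from multiway data: simple and efficient tensor regression.
In \emph{ICML}, 2016. arXiv:1607.02535.

\bibitem[Zhao and Luo(2020)]{zhao2020}
Zhao, Y.-B. and Luo, Z.-Q.
Improved RIP-based bounds for guaranteed performance of two compressed sensing
algorithms. arXiv:2007.01451, 2020.

\end{thebibliography}
\end{document}
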